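# Can Compositionality Be Learnt in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositions of smooth bivariate functions along a binary tree are the standard model of a task on which depth defeats the curse of dimensionality. The known statistical guarantees for this class come with no efficient algorithm, and the class contains parities. We show that such hard instances are fragile. Take arbitrary $C^m$ constituents on an unknown tree of logarithmic depth, and add to each an independent random polynomial of size $\sigma$. We prove that a layerwise algorithm, given $n$ noisy random examples in dimension $d$, recovers the tree and reaches the error $\mathrm{poly}(d)\,(\log n/n)^{m/(m+1)}$ in polynomial time. This exponent is optimal even for a single bivariate function. The degree of the polynomial in $d$ is $O(\log(1/\sigma))$, a dependence which we show to be necessary for statistical-query learners. The theorem covers the Gaussian random constituents proposed by Cagnetta, Favero and Wyart. When their correlation length is short, we prove that every kernel method needs $2^{d^\gamma}$ examples on these same targets, with $\gamma$ arbitrarily close to $1$.

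## 1. Introduction

For a generic smooth function of $d$ variables, the exponent of the learning curve $\epsilon\sim n^{-\beta}$ is of order $1/d$. Deep convolutional neural networks (CNNs) learn high-dimensional tasks nonetheless, and the usual explanation is that these tasks are hierarchical. To support this explanation, one needs a family of targets that is hierarchical at every scale, depends on all the inputs, and can be learnt efficiently.

Cagnetta, Favero and Wyart (2023) examined the most obvious candidate, the output of a random infinitely-wide CNN, and found that its exponent is again of order $1/d$. They proposed turning to the compositional functions of Poggio et al. (2017),
$$f^*(x)=g\big(h_1(x_1),h_2(x_2)\big),$$
iterated along a tree, where the constituents are scalar functions, for instance Gaussian random ones. They reported preliminary evidence that CNNs in the kernel regime fail on these targets. They also pointed out that the available positive results are information-theoretic, and left open whether compositionality can be learnt when the features adapt to the data.

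We address both questions at depth growing like $\log d$. In this regime a dimension-free exponent is not enough, because the prefactor must also be polynomial in $d$. A procedure that loses a power of $n$ at each layer, or even a factor $\mathrm{poly}(d)$, is not efficient.

### 1.1. Our contributions

We consider *smoothed* targets. An adversary chooses the tree and the constituents, and each constituent is then perturbed at random (Section 2). No monotonicity, parametric form or low-order correlation is assumed.

**The label resolves every hidden unit (Theorem 3.1).** Averaging the label over everything outside two sibling subtrees leaves a function of their two hidden values. We prove that this function separates all values of each unit, with a condition number polynomial in $d$. Averages involving three subtrees reveal which nodes are siblings.

**Learning in polynomial time at the optimal exponent (Theorem 4.1).** A layerwise algorithm recovers the tree and attains $\beta=m/(m+1)$, up to a logarithm. At logarithmic depth, the prefactor and the number of examples at which the bound starts to hold are polynomial in $d$.

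**Exponential separation from the kernel regime (Corollary 5.1, Theorem 5.2).** Gaussian compositional teachers are learnable in polynomial time. For short correlation lengths, no kernel method explains more than one percent of their power with $2^{d^\gamma}$ examples.

**The cost of smoothing (Theorem 5.3).** At depth $L$, our bound scales as $\sigma^{-O(L)}$. Statistical-query learners need either precision $\sigma^{\Omega(L)}$ or superpolynomially many queries.

### 1.2. Related work

Poggio et al. (2017) proved dimension-free approximation rates for compositional functions. Statistical rates were obtained by Schmidt-Hieber (2020), Finocchio and Schmidt-Hieber (2023) and Huang et al. (2026), for estimators defined by global optimisation or by a posterior distribution. Zhou, Dovrolis and Mussmann (2026) study the resulting algorithmic gap empirically, with the graph hidden from the learner. Giordano, Ray and Schmidt-Hieber (2022) showed that Gaussian process regression loses a power of $n$ on some compositional classes.

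Efficient algorithms are known for more specific hierarchies. These include read-once formulas (Schapire, 1994), staircase functions (Abbe, Boix-Adserà and Misiakiewicz, 2022), deep quadratic networks (Allen-Zhu and Li, 2023) and compositions built on random polynomial features (Tabanelli et al., 2026). Daniely (2026) reaches arbitrary depth when the intermediate concepts are labelled.

The closest result is that of Ren, Dandi, Krzakala and Lee (2026). They prove that layerwise gradient descent learns the Random Hierarchy Model of Cagnetta et al. (2024) from polynomially many examples. In that model the tree is known, the hierarchy generates the inputs, and the hidden symbols are discrete. Our inputs are independent, so they carry no information about the tree, and our hidden values are continuous, so errors cannot be rounded away. To our knowledge, no polynomial-time guarantee was available for general nonparametric constituents at growing depth.

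We borrow several ideas. Clustering patches by their correlations with the label appears in Malach and Shalev-Shwartz (2018) and Cagnetta et al. (2024). Smoothed analysis is due to Spielman and Teng (2004); Kalai, Samorodnitsky and Teng (2009) applied it to learning by perturbing the input distribution. Our separation argument is a quantitative relative of the embedding theorems of Sauer, Yorke and Casdagli (1991). The kernel lower bound combines a dimension argument (see Kamath, Montasser and Srebro, 2020) with noise sensitivity, which Li and Mossel (2025) studied for hierarchical functions. The query lower bound builds on the parity argument of Kearns (1998).

## 2. Notation and setup

Fix an integer $m\ge2$ and reals $\Lambda\ge2$ and $0<\sigma\le1$. Let $D\subset\mathbb R^2$ be the closed disc of radius $2$ about the origin. A function $g\in C^m(D)$ is *admissible* if $|g|\le1$ and all its derivatives of orders $1,\dots,m$ along unit vectors are bounded by $\Lambda$.

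**Definition 2.1 (Compositional target).** Let $\mathcal T$ be a rooted tree with leaves $1,\dots,p$, where $p\ge2$. Every internal node has two ordered children, and every path from the root to a leaf has at most $L$ nodes. Each node $u$ carries an admissible *constituent* $g_u$. For an input $x=(x_1,\dots,x_p)$ with patches $x_i\in[-1,1]^2$, set
$$h_i=g_i(x_i)\ \text{ at a leaf},\qquad h_u=g_u(h_v,h_w)\ \text{ if $u$ has children } v,w.$$
The target is $f^*=h_{\rm root}$.

The input dimension is $d=2p\le2^L$, with equality for the balanced tree. We write $x_v$ for the patches below $v$, and call two nodes *disjoint* if they share no patch.

The patches are independent and satisfy $\mathbb E|x_i-x_i'|^{-2/3}\le\Lambda$, where $x'$ is an independent copy of $x$. For $\Lambda$ large enough, this allows the uniform laws on the circle, on the square, and on a segment (scalar inputs). Labels are $y=f^*(x)+\varsigma\zeta$, with independent standard Gaussian $\zeta$ and $0\le\varsigma\le1$. The generalisation error is $\epsilon(\hat f)=\mathbb E_x(\hat f(x)-f^*(x))^2$.

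**Definition 2.2 (Smoothed target).** A target is *$(\Lambda,\sigma)$-smoothed* if its constituents are independent and each $g_u$ has the law of
$$\bar g_u(a,b)+\sigma\sum_{i+j\le12}Z^u_{ij}\,a^ib^j, \tag{1}$$
conditioned on an event of probability at least $1/\Lambda$ on which (1) is admissible. The $Z^u_{ij}$ are independent standard Gaussians. The function $\bar g_u\in C^m(D)$ is arbitrary, either deterministic or independent of the $Z^u_{ij}$.

For example, when $\sigma$ is below an absolute constant, $\bar g_u$ may be any function such that $2\bar g_u$ is admissible. It is each constituent that is perturbed slightly. The composition can change by much more.

Given a failure probability $\rho\in(0,1)$, put
$$K=(\Lambda/\sigma)^L/\rho .$$
The letter $C$ denotes constants depending only on $m$, and $X\lesssim Y$ means $X\le K^CY$. In particular $p\lesssim1$ and $C^L\lesssim1$. For a balanced tree, $K=d^{\log_2(\Lambda/\sigma)}/\rho$.

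## 3. Response functions and their non-degeneracy

Take pairwise disjoint nodes $v_1,\dots,v_k$, with $k\le3$, in the subtree of a node $z$. Clamp their values to $a_1,\dots,a_k\in[-1.4,1.4]$, evaluate the tree up to $z$, and average over the remaining patches. We call the result the *response function* $H^z_{v_1\dots v_k}(a_1,\dots,a_k)$, and omit $z$ when it is the root. Since the patches are independent,
$$\mathbb E[y\mid x_{v_1},\dots,x_{v_k}]=H_{v_1\dots v_k}(h_{v_1},\dots,h_{v_k}). \tag{2}$$

Suppose the $j$-th derivatives of two siblings with respect to the clamped values are at most $B^j$, for $1\le j\le m$. By the chain rule, those of their parent are at most $(C\Lambda B)^j$. Hence all directional derivatives of orders $1,\dots,m$ of all response functions are bounded by
$$M=(C\Lambda)^L\lesssim1 .$$

Learning requires matching lower bounds. Let $\mu_v$ be the law of $h_v(x)$ for fixed constituents, and define
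$$\mathcal E_v=\iint|a-a'|^{-2/3}\,d\mu_v(a)\,d\mu_v(a'),$$
$$\Delta_{vw}(a,a';b)=\int_0^1\partial_aH_{vw}\big(a+s(a'-a),b\big)\,ds .$$
Thus $\Delta_{vw}$ is the divided difference of $H_{vw}$ in its first argument. Let $J_{vwt}(a,b,c,c')$ be the Jacobian determinant of the map
$$\Psi:(a,b)\mapsto\big(H_{vwt}(a,b,c),\,H_{vwt}(a,b,c')\big). \tag{3}$$
We write $v\vee w$ for the lowest common ancestor of $v$ and $w$.

**Theorem 3.1 (Non-degeneracy of response functions).** *There is $\kappa=K^C$ such that a $(\Lambda,\sigma)$-smoothed target has the following properties with probability at least $1-\rho/3$.*

*i) For every node $v$, $\mathcal E_v\le\kappa$.*

*ii) For every ordered pair of siblings $(v,w)$ and all $a,a'\in[-1,1]$,*
$$\mu_w\{b:\ |\Delta_{vw}(a,a';b)|\ge1/\kappa\}\ge1/2 .$$

*iii) For all pairwise disjoint $v,w,t$ with $v\vee t$ strictly below $v\vee w$,*
$$\int|J_{vwt}(a,b,c,c')|^{-1/3}\,d\mu_v(a)\,d\mu_w(b)\,d\mu_t(c)\,d\mu_t(c')\le\kappa .$$

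The proof is in Appendices A and B. Part i) says that hidden values are spread out. Part ii) says that two values of a unit give measurably different mean labels in at least half of the contexts supplied by its sibling. This holds for all pairs of values at once, although the constituents may fold their arguments many times. Part iii) detects wrong pairings. If $v$ and $w$ are siblings, the map (3) factors through their parent and $J_{vwt}=0$. Otherwise some third node makes it two-dimensional.

## 4. Generalisation properties and adaptivity to compositional structure

**Theorem 4.1 (Smoothed compositional targets are efficiently learnable).** *For every $m\ge2$ there are a constant $C$ and an algorithm with the following property. Given $L,\Lambda,\sigma,\rho$ and $n\ge K^C$ independent examples of a $(\Lambda,\sigma)$-smoothed target, the algorithm performs at most $n^C$ arithmetic operations. With probability at least $1-\rho$ over the target and the examples, it outputs $\mathcal T$, up to the order of children, and a predictor satisfying*
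$$\epsilon(\hat f)\le K^C\left(\frac{\log n}{n}\right)^{\frac m{m+1}} .$$

For fixed $\Lambda,\sigma,\rho$ and $L=O(\log d)$, the factor $K^C$ is polynomial in $d$. With noisy labels, $m/(m+1)=2m/(2m+2)$ is the minimax exponent for one $C^m$ function of two variables (Stone, 1982).

The algorithm has two stages. It splits the data into batches of $n_0=\lfloor n/(3p)\rfloor$ examples. The parameters $r,\eta,\pi,n_1$ are fixed in Appendix C and do not depend on $n$.

To *cluster a list of vectors at radius $s$*, scan the list. Assign a vector to an existing centre within sup-distance $s$ if there is one, and make it a new centre otherwise. We write $\hat y(X)$ for the mean label of the examples of the current batch that lie in $X$.

**Stage I: the tree and coarse features.** The algorithm maintains a set of *active* nodes. Each active node $v$ has a family of disjoint sets of values of $x_v$, called *cells*. Initially the leaves are active, and their cells are the squares of a $\lceil2/\eta\rceil\times\lceil2/\eta\rceil$ grid on $[-1,1]^2$. Each of the $p-1$ rounds uses a fresh batch. A cell is *frequent* if it contains at least a fraction $\pi$ of that batch.

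1. *Find two siblings.* If only two nodes are active, select them. Otherwise consider each active pair $v,w$. To every pair $(A,B)$ of their frequent cells attach the vector $(\hat y(A\times B\times E))_E$, where $E$ ranges over the frequent cells of the other active nodes. Cluster these vectors at radius $r$. Select a pair $v,w$ that gives at most $5M/r$ clusters.

2. *Merge equivalent cells.* Let $\mathcal B_v$ be the set of frequent cells of $w$. Keep a cell $A$ of $v$ if $A\times B$ contains at least $n_1$ examples for every $B\in\mathcal B_v$. Cluster the vectors $(\hat y(A\times B))_{B\in\mathcal B_v}$ of the kept cells at radius $5\eta$. The union of the cells in a cluster is a *class* of $v$. Do the same with $v$ and $w$ exchanged.

3. *Move up.* Replace $v$ and $w$ by a parent whose cells are the products of a class of $v$ and a class of $w$.

At the root, each cell counts as a class, and $\mathcal B_{\rm root}=\{*\}$ with $\mathbf 1_*\equiv1$.

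**Stage II: layerwise regression.** Let $W=\lceil(n/\log n)^{1/(2m+2)}\rceil$. Let $\mathcal V$ be the space of functions on $[-1,1]^2$ that are polynomials of degree less than $m$ on each square of a $W\times W$ grid.

Process the nodes from the leaves upwards, with a fresh batch for each. At a node $u$ with children $v,w$, for each cell $A$ of $u$ and each $B\in\mathcal B_u$, fit $y\mathbf 1_A\mathbf 1_B$ by least squares in the span of the functions
$$\mathbf 1_A(x_u)\,P\big(\hat\varphi_{v,B'}(x_v),\hat\varphi_{w,B''}(x_w)\big),\qquad P\in\mathcal V,\ B'\in\mathcal B_v,\ B''\in\mathcal B_w .$$
At a leaf, use the functions $\mathbf 1_A(x_u)P(x_u)$ instead. Truncate the fits to $[-1,1]$ and sum them over $A$ to obtain the feature $\hat\varphi_{u,B}$. The predictor is $\hat f=\hat\varphi_{{\rm root},*}$.

**Why errors do not compound.** Inverting a response function costs a factor $\mathrm{poly}(d)$. Paying it at every layer would give $d^{O(\log d)}$. In Stage I, averaging over a cell of width $\delta$ cancels the first-order term, so this factor multiplies only $\delta^2$ and the sampling error. In Stage II, each response function is nearly linear on a class, so its slope cancels between consecutive layers. In both stages an inherited error grows by only $O(\Lambda)$ per layer. The proofs are in Appendices C and D.

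## 5. Examples and lower bounds

**Gaussian teachers.** Let $\xi$ be a centred isotropic Matérn field on $\mathbb R^2$ with unit variance and smoothness $\nu>m$. The *Gaussian teacher* of amplitude $\alpha$ and correlation length $\ell$ has a balanced tree and patches uniform on the unit circle. Its constituents are independent copies of $z\mapsto\alpha\,\xi(z/\ell)$, conditioned on being admissible. Finocchio and Schmidt-Hieber (2023) use the same kind of conditioning.

**Corollary 5.1 (Gaussian teachers are learnable).** *Fix $\alpha,\ell>0$ and a sufficiently large $\Lambda$. Given $n\ge\mathrm{poly}(d)$ examples, the Gaussian teacher is learnt in polynomial time with $\epsilon\le\mathrm{poly}(d)(\log n/n)^{m/(m+1)}$, with probability $0.99$.*

A kernel method predicts in the span of the $n$ functions $\mathcal K(x^{(j)},\cdot)$, where the $x^{(j)}$ are the training inputs. A network in the kernel regime adds its output at initialisation to this span. In either case the space does not depend on the labels.

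**Theorem 5.2 (Curse of dimensionality for all kernels).** *Let $0<\gamma<1$. Take $\ell$ small enough, $\alpha=\sqrt\ell$, and then $\Lambda$ and $L$ large enough. The Gaussian teacher satisfies $\mathbb E\|f^*\|^2\ge\ell/2$, and every random subspace $V\subset L^2$ independent of $f^*$ with $\dim V\le2^{d^\gamma}$ satisfies*
$$\mathbb E\min_{\hat f\in V}\epsilon(\hat f)\ \ge\ 0.99\ \mathbb E\|f^*\|^2 .$$

Both statements are proved in Appendix E. Since $\ell$ and $\Lambda$ do not depend on $d$, the same targets require polynomially many examples when features are learnt, and at least $2^{d^\gamma}$ when they are fixed.

**Dependence on the size of the perturbation.** A statistical query of tolerance $\tau$ returns $\mathbb E\,\phi(x,y)$ within $\tau$, for a chosen function $\phi$ with values in $[-1,1]$.

**Theorem 5.3 (Statistical-query lower bound).** *There are constants $c$ and $\Lambda$, depending only on $m$, such that the following holds for $\sigma\le1/(2c)$, $L\ge7$ and $\varsigma=1$, with a known balanced tree and a suitable known input law. Put $\tau=(c\sigma)^{L/2}$. For every learner making at most $\tau2^{\sqrt p/2}/100$ queries of tolerance $\tau$, there are a $(\Lambda,\sigma)$-smoothed target and valid answers for which $\epsilon(\hat f)\ge1/25$ with probability at least $0.9$.*

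The proof is in Appendix F. Since $1/\tau=d^{\Omega(\log(1/\sigma))}$, the degree $O(\log(1/\sigma))$ in Theorem 4.1 cannot be reduced in order within this model.

## 6. Conclusions and outlook

Compositional functions of logarithmic depth become efficiently learnable once their constituents are slightly perturbed. The hierarchy itself can be read from the labels, and the learning curve has the exponent of a two-dimensional problem. Gaussian compositional teachers are therefore global, hierarchical targets that can be learnt in polynomial time, but not in the kernel regime.

The constant $C$ is large, and we have not optimised it. Our learner builds a hierarchical predictor by clustering and linear regression, so whether end-to-end gradient descent on a standard CNN achieves the same guarantee remains open. The proof also uses scalar hidden units, independent patches and independent perturbations at different nodes. It does not cover shared constituents or graphs that reuse intermediate values.

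# Supplementary material

## A. Anti-concentration along a path

In Appendices A and B, probabilities and expectations refer to the constituents. A *coefficient* of $g_u$ is one of the variables $Z^u_{ij}$.

**Lemma A.1 (One layer).** *Fix all constituents except $g_u$. Let $\Theta$ be a real functional of the function (1), and let $q$ be a fixed number.*

*a) If $\Theta$ is affine in one coefficient with slope $q$, then $\mathbb E|\Theta|^{-s}\le C\Lambda|q|^{-s}$ for $s\in\{1/3,2/3\}$.*

*b) Suppose $\Theta$ is quadratic in one coefficient $Z$ with leading term $qZ^2$, or affine in each of two coefficients $Z,Z'$ with mixed term $qZZ'$. Then $\mathbb E|\Theta|^{-1/3}\le C\Lambda|q|^{-1/3}$.*

*Proof.* Removing the conditioning in Definition 2.2 costs a factor of at most $\Lambda$. For a standard Gaussian $Z$ and $s<1$, we have $\sup_{t\in\mathbb C}\mathbb E|Z-t|^{-s}<\infty$, which gives a). In the quadratic case, factorise over $\mathbb C$ and apply Cauchy–Schwarz. In the last case, the slope in $Z$ is affine in $Z'$ with slope $q$, so we integrate over $Z$ and then over $Z'$. ∎

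Suppose all the clamped nodes lie in the subtree of a child $z^-$ of $z$. Let $Z$ be the coefficient of the monomial of $g_z$ that equals that child's value. Averaging is linear, so
$$H^z=S+\sigma Z\,H^{z^-}, \tag{4}$$
where $S$ does not involve $Z$, and $H^{z^-}$ does not involve $g_z$.

**Lemma A.2 (Signals survive).** *For $v$ in the subtree of $z$ and distinct $a,a'\in[-1,1]$,*
$$\mathbb E|(H^z_v)'(a)|^{-2/3}\lesssim1,\qquad \mathbb E|H^z_v(a)-H^z_v(a')|^{-2/3}\lesssim|a-a'|^{-2/3},\qquad\mathbb E\,\mathcal E_v\lesssim1 .$$

*Proof.* We have $H^v_v(a)=a$. By (4) and Lemma A.1, each step from $v$ towards $z$ multiplies the first two moments by at most $C\Lambda/\sigma$.

For the third bound, fix $x,x'$. At an internal node $u$ with first child $v$, the difference $h_u(x)-h_u(x')$ is affine in $Z^u_{10}$ with slope $\sigma(h_v(x)-h_v(x'))$. At a leaf $i$, its slope in $Z^i_{10}$ or in $Z^i_{01}$ has modulus at least $\sigma|x_i-x_i'|/\sqrt2$. Apply Lemma A.1 along a path down to a leaf, then integrate over $x,x'$. ∎

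## B. Proof of Theorem 3.1

Part i) follows from Lemma A.2, Markov's inequality and a union bound, with failure probability at most $\rho/10$.

### B.1. Siblings separate all values

Let $u$ be the parent of $v$ and $w$. By symmetry, assume that $v$ is its first child. Put $F=H_u$, so that $H_{vw}=F\circ g_u$. Neither $F$ nor $\mu_w$ involves $g_u$. By Lemma A.2 and Markov's inequality, except with probability $\rho/(100p)$,
$$\int_{-1}^1|F'|^{-2/3}\lesssim1,\qquad\mathcal E_w\lesssim1 .$$
Fix all constituents other than $g_u$ so that these bounds hold. Let $0<\tau<1$.

*Step 1: a small exceptional set.* For $0<|t|\le2$, define
$$\Omega_t=\{(z,q):\ z,\,z+tq\in[-1,1],\ |q|\le\Lambda,\ |F(z+tq)-F(z)|\le\tau|t|\}.$$
We claim that its area is $\lesssim\tau^{1/4}$, uniformly in $t$.

Let $\lambda=\tau^{3/8}$. Integrating over $z$ first, the part of $\Omega_t$ where $|F'(z+tq)|<\lambda$ has area at most $2\Lambda\lambda^{2/3}\int|F'|^{-2/3}\lesssim\tau^{1/4}$.

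For the rest, fix $z$ and put $\phi(q)=(F(z+tq)-F(z))/t$. Then $\phi'(q)=F'(z+tq)$ and $|\phi''|\le2M$. Cut the interval of allowed $q$ into $\lesssim1/\lambda$ pieces of length at most $\lambda/(4M)$. If a piece contains a point with $|\phi'|\ge\lambda$, then $|\phi'|\ge\lambda/2$ throughout it, so $\{|\phi|\le\tau\}$ has length at most $4\tau/\lambda$ there. The total area is $\lesssim\tau/\lambda^2=\tau^{1/4}$, as claimed.

*Step 2: one pair of values.* Fix $a\ne a'$ in $[-1,1]$ and put $t=a'-a$. Call $(b_1,\dots,b_{12})$ *separated* if all its gaps are at least $r_0$. Under $\mu_w^{\otimes12}$, separation fails with probability at most $66\,r_0^{2/3}\mathcal E_w$. Choose $r_0\gtrsim1$ so that this is at most $2^{-13}$.

For a separated tuple, set
$$z_j=g_u(a,b_j),\qquad q_j=\big(g_u(a',b_j)-g_u(a,b_j)\big)/t .$$
The perturbation in (1) contains $\sigma(P_0(b)+aP_1(b))$, where $P_0,P_1$ have degree at most $11$ and independent Gaussian coefficients. The affine map from these $24$ coefficients to $(z_j,q_j)_{j\le12}$ is block triangular, with determinant of modulus $\sigma^{24}\prod_{i<j}(b_i-b_j)^2\gtrsim1$. Hence $(z_j,q_j)_j$ has a density $\lesssim1$, also after the conditioning.

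If $|\Delta_{vw}(a,a';b_j)|\le\tau$, then $(z_j,q_j)\in\Omega_t$. By Step 1, this happens for all twelve indices with probability $\lesssim\tau^3$.

Now suppose that $\mu_w\{b:|\Delta_{vw}(a,a';b)|\le\tau\}\ge1/2$. Then the separated tuples for which all twelve inequalities hold have measure at least $2^{-12}-2^{-13}$. By Fubini's theorem and Markov's inequality, this event has probability $\lesssim\tau^3$.

*Step 3: all pairs.* The function $\Delta_{vw}$ is $M$-Lipschitz in $(a,a')$ for the sup norm. Take a $\tau/(2M)$-net of $[-1,1]^2$ consisting of $\lesssim\tau^{-2}$ off-diagonal points. Except with probability $\lesssim\tau$, the event of Step 2 occurs at none of them. In that case $\mu_w\{|\Delta_{vw}(a,a';\cdot)|\ge\tau/2\}\ge1/2$ for all $a,a'$.

Choose $\tau=K^{-C}$ so that the exceptional probability is at most $\rho/(100p)$. There are fewer than $2p$ ordered sibling pairs, so part ii) fails with probability at most $\rho/25$.

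### B.2. Wrong pairings are two-dimensional

Fix $a,b$ and $c\ne c'$. Let $u=v\vee w$ and $u'=v\vee t$. Let $v^+$ be the child of $u$ whose subtree contains $v$ and $t$, and let $w^+$ be the other child. Write $J^z$ for the determinant formed from $H^z_{vwt}$, and put
$$\Gamma^z=\partial_aH^z_{vt}(a,c)-\partial_aH^z_{vt}(a,c'),\qquad R=H^{w^+}_w .$$
We descend from the root to $u'$.

- For $z$ strictly above $u$, (4) shows that $J^z$ is quadratic in a coefficient $Z$ of $g_z$, with leading term $\sigma^2J^{z^-}Z^2$.

- At $u$, we have $H^u_{vwt}=S+\sigma ZH^{v^+}_{vt}(a,c)+\sigma Z'R(b)$, where $Z,Z'$ are the two linear coefficients and $S$ involves neither. Thus $J^u$ is affine in each of them, with mixed term $\sigma^2R'(b)\,\Gamma^{v^+}ZZ'$.

- For $z$ strictly between $u$ and $u'$, (4) shows that $\Gamma^z$ is affine in a coefficient of $g_z$, with slope $\sigma\Gamma^{z^-}$.

- At $u'$, let $R_1(a)$ and $R_2(c)$ be the responses of its two children to $v$ and to $t$. These children are disjoint, so the mean of their product is $R_1(a)R_2(c)$. Hence $\Gamma^{u'}$ is affine in $Z^{u'}_{11}$, with slope $\sigma R_1'(a)(R_2(c)-R_2(c'))$.

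Apply Lemma A.1 at each of these at most $L$ nodes. The functions $R,R_1,R_2$ involve disjoint sets of constituents, so Lemma A.2 and Jensen's inequality give
$$\mathbb E|J_{vwt}(a,b,c,c')|^{-1/3}\lesssim|c-c'|^{-1/3}.$$

The function $H_{vwt}$ is independent of $\mu_v,\mu_w,\mu_t$. Therefore the integral in part iii) has expectation $\lesssim(\mathbb E\,\mathcal E_t)^{1/2}\lesssim1$. Markov's inequality and a union bound over at most $(2p)^3$ triples prove part iii), with failure probability at most $\rho/10$. The three failure probabilities sum to less than $\rho/3$. ∎

## C. Recovery of the tree and of coarse features

Fix a target satisfying Theorem 3.1. The radius $r=K^{-C}$ is chosen in C.2, in terms of $M$ and $\kappa$ only. Put
$$\delta_l=100\,\kappa\,(4\Lambda)^l\,\eta,\qquad\delta=\delta_L .$$
Since $\delta/\eta\lesssim1$, we can choose $\eta=K^{-C}$ such that
$$M\delta^2\le\eta,\qquad\eta+3M\delta\le r/4,\qquad100\,\Lambda M\kappa\,\delta\le1. \tag{5}$$
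Set $N=(3M/\eta)^2$ and $\pi=1/(200N)$. Leaves have height $1$.

**Proposition C.1.** *For a suitable $n_1\lesssim1$ and for $n\ge K^C$, with probability at least $1-\rho/3$ every round selects true siblings. Moreover, every node $v$ of height $l$ has at most $N$ cells. The value $h_v$ varies by at most $\delta_l$ on each cell and by at most $\delta$ on each class. The probability that $x_v$ lies in no cell is $\lesssim1/n$, and at most $0.01$.*

We argue by induction on the rounds. The statements about cells hold for the leaves.

### C.1. Sampling errors

Condition on the earlier batches. A *box* is a product of at most three cells of distinct active nodes, and there are $\lesssim1$ boxes. Given which examples lie in a box, their labels are independent and sub-Gaussian with variance proxy $2$.

Choose $n_1=K^C$, and then require $n\ge K^{C'}$ with a larger constant. Chernoff and Hoeffding bounds then give the following with probability at least $1-\rho/(3p)$.

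- Every box of probability at least $2n_1/n_0$ contains at least $n_1$ examples.
- Every box $X$ containing at least $n_1$ examples satisfies $|\hat y(X)-\mathbb E[y\mid X]|\le\eta$.
- The frequency of every cell is within $\pi/2$ of its probability.

We may also assume $(\pi/2)^3\ge2n_1/n_0$. Then frequent cells have probability at least $\pi/2$, and $\hat y$ is $\eta$-accurate on all boxes made of frequent cells. The frequent cells of any active node have total probability at least $0.98$.

### C.2. The selected nodes are siblings

By (2) and (5), at every point of a product $A\times B\times E$ of frequent cells of $v,w,t$,
$$|\hat y(A\times B\times E)-H_{vwt}(h_v,h_w,h_t)|\le r/4. \tag{6}$$

*Siblings pass the test.* Some pair of siblings is active, namely a deepest active node and its sibling. If $v,w$ are siblings with parent $u$, then $H_{vwt}(h_v,h_w,h_t)=H_{ut}(h_u,h_t)$. Choose a point in each set $A\times B$ that is a cluster centre. By (6), the values of $h_u$ at these points differ pairwise by more than $r/(2M)$. So there are at most $4M/r+1\le5M/r$ clusters.

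*Other pairs fail the test.* Suppose $v,w$ are not siblings. After possibly exchanging them, $v$ lies strictly below a child of $v\vee w$. The subtree of that child contains another active node $t$, and Theorem 3.1 iii) applies.

Draw $x_v,x_w,x_t,x_t'$ independently, with hidden values $a,b,c,c'$. Put $J_0=(10\kappa)^{-3}$. Consider the event that all four draws lie in frequent cells, that $|J_{vwt}(a,b,c,c')|\ge J_0$, and that
$$\int|a-a'|^{-2/3}d\mu_v(a')\le10\kappa,\qquad\int|b-b'|^{-2/3}d\mu_w(b')\le10\kappa. \tag{7}$$
By Markov's inequality its probability is at least $1-0.08-0.3>1/2$. Fix $x_t,x_t'$ such that the set $G$ of pairs $(x_v,x_w)$ realising this event has probability at least $1/2$.

The differential of the map $\Psi$ in (3) has norm at most $2M$ and is $2M$-Lipschitz. Partition $[-1,1]^2$ into $\lesssim1$ squares of side at most $J_0/(16M^2)$. At a point with $|J_{vwt}|\ge J_0$, the least singular value of $D\Psi$ is at least $J_0/(2M)$. On the square containing that point, it follows that
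$$|\Psi(z)-\Psi(z')|\ge\frac{J_0}{4M}\,|z-z'| .$$

Split $G$ according to the cluster of its pair of cells and the square containing $(a,b)$. Within one piece, (6) shows that each coordinate of $\Psi$ varies by at most $3r$. Hence $(a,b)$ varies by $\lesssim r$. By (7) and the independence of $h_v$ and $h_w$, each piece has probability $\lesssim r^{4/3}$.

The number of clusters is therefore $\gtrsim r^{-4/3}$, with an implied factor depending only on $M$ and $\kappa$. We choose $r=K^{-C}$ so that this exceeds $5M/r$.

### C.3. The classes are few and narrow

Let $v,w$ be the selected siblings. For $B\in\mathcal B_v$, define
$$\Phi_B(a)=\mathbb E[H_{vw}(a,h_w)\mid x_w\in B].$$

Take any $a,a'\in[-1,1]$. By Theorem 3.1 ii), some frequent cell $B$ contains a point with $|\Delta_{vw}(a,a';h_w)|\ge1/\kappa$. On that cell, $\Delta_{vw}(a,a';h_w)$ varies by at most $M\delta\le1/(2\kappa)$. Averaging over $B$, and using the case $a=a'$ for the second inequality, gives
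$$\max_{B\in\mathcal B_v}|\Phi_B(a)-\Phi_B(a')|\ge\frac{|a-a'|}{2\kappa},\qquad\max_{B\in\mathcal B_v}|\Phi_B'(a)|\ge\frac1{2\kappa}. \tag{8}$$

For a kept cell $A$, let $\bar a_A=\mathbb E[h_v\mid A]$. By (2), $\mathbb E[y\mid A\times B]=\mathbb E[\Phi_B(h_v)\mid A]$. In the Taylor expansion about $\bar a_A$, the linear term has mean zero. Hence, by (5),
$$|\hat y(A\times B)-\Phi_B(\bar a_A)|\le\eta+M\delta^2\le2\eta .$$

Distinct centres $A,A'$ therefore satisfy $|\bar a_A-\bar a_{A'}|>\eta/M$. So $v$ has at most $3M/\eta$ classes, and the same holds for $w$. Their parent has at most $N$ cells.

If $A$ is assigned to the centre $A'$, then (8) gives $|\bar a_A-\bar a_{A'}|\le18\kappa\eta$. Let $l\le L-1$ be the larger of the heights of $v$ and $w$. On a class, $h_v$ varies by at most
$$2\delta_l+36\kappa\eta\le2.1\,\delta_l\le\delta,$$
and likewise for $w$. On a product of classes, the value of the parent varies by at most $2.1\sqrt2\,\Lambda\delta_l\le\delta_{l+1}$.

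Finally, every cell of probability at least $4n_1/(n_0\pi)$ is kept. The probability discarded at one node is thus at most $4Nn_1/(n_0\pi)\lesssim1/n$. Summed over the fewer than $2p$ nodes, it is still $\lesssim1/n$, and at most $0.01$ for $n\ge K^C$. This completes the induction. ∎

## D. Layerwise regression and proof of Theorem 4.1

We use Theorem 11.3 of Györfi et al. (2002). Suppose that $g(X)=\mathbb E[Y\mid X]$ satisfies $|g|\le1$ and that $\operatorname{Var}(Y\mid X)\le2$. Let $\hat g$ be the least-squares fit to $n_0$ independent examples in a linear space $\mathcal F$, truncated to $[-1,1]$. Then
$$\mathbb E\|\hat g-g\|^2\le C\,\frac{(1+\log n_0)\dim\mathcal F}{n_0}+8\inf_{f\in\mathcal F}\|f-g\|^2, \tag{9}$$
where the norm is that of $L^2$ for the law of $X$.

Condition on a successful Stage I. For $B\in\mathcal B_v$, put $\varphi_{v,B}=\mathbb P(B)\,\Phi_B$. At the root, put $\varphi_{{\rm root},*}(a)=a$. In both cases,
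$$\mathbb E[y\mathbf 1_B\mid x_v]=\varphi_{v,B}(h_v).$$

**Local coordinates.** The following choices are made only in the analysis. For each class $Q$ of $v$, pick $a_Q\in h_v(Q)$. By (8), there is $B\in\mathcal B_v$ such that
$$\lambda_Q:=|\varphi_{v,B}'(a_Q)|\ge\mathbb P(B)/(2\kappa)\gtrsim1 .$$
Write $\varphi_Q=\varphi_{v,B}$ and $\hat\varphi_Q=\hat\varphi_{v,B}$. At the root, $\lambda_Q=1$. Since $|\varphi_Q''|\le\mathbb P(B)M$, (5) gives
$$\lambda_Q/2\le|\varphi_Q'(a)|\le3\lambda_Q/2\qquad\text{for }|a-a_Q|\le10\Lambda\delta. \tag{10}$$

There is a map $\psi_Q:\mathbb R\to[a_Q-2\delta,a_Q+2\delta]$ with three properties:

- $\psi_Q(\varphi_Q(a))=a$ for $|a-a_Q|\le\delta$;
- $\psi_Q$ is $(2/\lambda_Q)$-Lipschitz;
- its derivatives up to order $m$ are $\lesssim1$.

To construct it, enlarge the interval $\varphi_Q([a_Q-\delta,a_Q+\delta])$ by $\lambda_Q\delta/2$ on each side. By (10), the result lies in the image of $[a_Q-2\delta,a_Q+2\delta]$. Convolve the projection onto the enlarged interval with an even mollifier of radius $\lambda_Q\delta/2$, and compose with the local inverse of $\varphi_Q$.

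Measure the error at $v$ by
$$e_v=\sum_Q\lambda_Q^{-2}\,\big\|\mathbf 1_Q\,\big(\hat\varphi_Q-\varphi_Q(h_v)\big)\big\|^2 .$$
On each class $Q$, define $\tilde h_v=\psi_Q(\hat\varphi_Q)$. Then
$$|\tilde h_v-h_v|\le3\delta,\qquad\sum_Q\|\mathbf 1_Q(\tilde h_v-h_v)\|^2\le4e_v. \tag{11}$$

**One layer.** Let $u$ have children $v,w$. Let $A=Q'\times Q''$ be a cell of $u$ contained in a class $Q$. The function
$$G_A(s,t)=\varphi_Q\big(g_u(\psi_{Q'}(s),\psi_{Q''}(t))\big)$$
has derivatives $\lesssim1$ up to order $m$. By Taylor's theorem, some element of $\mathcal V$ approximates it uniformly on $[-1,1]^2$ within $\lesssim W^{-m}$.

On $A$, both $h_u$ and $g_u(\tilde h_v,\tilde h_w)$ lie within $10\Lambda\delta$ of $a_Q$. So (10) gives
$$\big|G_A(\hat\varphi_{Q'},\hat\varphi_{Q''})-\varphi_Q(h_u)\big|^2\le\tfrac94\lambda_Q^2\Lambda^2\big(|\tilde h_v-h_v|^2+|\tilde h_w-h_w|^2\big).$$

The regression space uses all pairs $(B',B'')$, so it includes the pair chosen for $Q'$ and $Q''$. Its dimension is $\lesssim W^2$. Apply (9) conditionally on the earlier batches, divide by $\lambda_Q^2$, and sum over the at most $N$ cells. With (11), this yields
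$$\mathbb E\,e_u\le144\Lambda^2\,(\mathbb E\,e_v+\mathbb E\,e_w)+K^C\Big(\frac{W^2\log n}{n}+W^{-2m}\Big). \tag{12}$$
At a leaf, the same argument applied to $\varphi_Q\circ g_u$ gives (12) without its first term.

**Conclusion.** Iterating (12) costs a factor of at most $2(288\Lambda^2)^L\lesssim1$. By the choice of $W$,
$$\mathbb E\,e_{\rm root}\lesssim(\log n/n)^{m/(m+1)} .$$
Outside the cells of the root, $\hat f=0$ and $|f^*|\le1$, so that region contributes $\lesssim1/n$ to the error. Markov's inequality gives the claimed bound, except with probability $\rho/3$. Together with Theorem 3.1 and Proposition C.1, the total failure probability is at most $\rho$.

All tables and least-squares problems have size polynomial in $n$ and $K$. The algorithm stops if no pair passes the test or if a node has more than $N$ cells. Since $n\ge K^C$, the running time is polynomial in $n$. ∎

## E. Gaussian teachers

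### E.1. Proof of Corollary 5.1

The reproducing kernel Hilbert space $\mathcal H$ of a Matérn field is a Sobolev space. It therefore contains smooth compactly supported functions $e_{ij}$ that agree with $a^ib^j$ on $D$. Choose $\sigma\le1$ such that $\sigma^2\sum_{i+j\le12}\|e_{ij}\|_{\mathcal H}^2\le1$.

Subtracting $\sigma^2\sum e_{ij}\otimes e_{ij}$ from the covariance then leaves a positive semidefinite kernel. Hence the field has the form (1), with $\bar g_u$ an independent Gaussian field. Its paths are $C^m$ because $\nu>m$.

A centred continuous Gaussian field is bounded by $1$ on $D$ with positive probability. So for $\Lambda$ large enough, admissibility has probability at least $1/\Lambda$. Neither $\sigma$ nor $\Lambda$ depends on $d$, and Theorem 4.1 applies. ∎

### E.2. Proof of Theorem 5.2

Fix $\gamma'\in(\gamma,1)$, and $0<\theta\le10^{-4}$ such that $2(1-\theta)^2>2^{\gamma'}$.

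*One constituent.* Cover $D$ by $O(\ell^{-2})$ discs of radius $\ell$. By Borell's inequality on each disc, $\sup_D|\sqrt\ell\,\xi(\cdot/\ell)|\le1$ with probability tending to $1$ as $\ell\to0$. For $\Lambda$ large, admissibility therefore has probability as close to $1$ as we wish.

At distances of at least $\ell^{3/4}$, the correlation of the field tends to $0$, while $\ell^{3/4}$ is negligible compared with its standard deviation $\sqrt\ell$. By Cauchy–Schwarz, the conditioning changes second moments by $o(\ell)$. So for $\ell$ small and $\Lambda$ large, a constituent $g$ satisfies $\ell/2\le\mathbb E\,g(z)^2\le2\ell$ for all $z\in D$. Moreover, whenever $|z-z'|\ge\ell^{3/4}$,
$$\mathbb E\,g(z)g(z')\le\theta\ell,\qquad\mathbb P\big(|g(z)-g(z')|\ge\ell^{3/4}\big)\ge1-\theta. \tag{13}$$
In particular, $\ell/2\le\mathbb E\|f^*\|^2\le2\ell$.

*Noise sensitivity.* Obtain $x'$ from $x$ by resampling each patch independently with probability $\omega=d^{-\gamma'}=2^{-\gamma'L}$. Let $q_l$ be the probability, over the inputs and the constituents, that $|h_v(x)-h_v(x')|\ge\ell^{3/4}$ at a node of height $l$. For small $\ell$ we have $q_1\ge\omega/2$. Sibling subtrees are independent, so (13) gives
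$$q_{l+1}\ge(1-\theta)\,q_l\,(2-q_l).$$
The right-hand side is increasing on $[0,1]$. It follows that
$$q_{l+1}\ge\min\{2(1-\theta)^2q_l,\ \theta\},\qquad q_{l+1}\ge\min\{(1+\theta)q_l,\ 1-3\theta\}.$$
By the first inequality, $q_l$ reaches $\theta$ within $(1-c')L+O(1)$ steps, for some $c'>0$. By the second, it reaches $1-3\theta$ after boundedly many further steps and does not fall below that value. So $q_{L-1}\ge1-3\theta$ for large $L$. Applying (13) at the root,
$$\mathbb E\,f^*(x)f^*(x')\le\theta\ell+3\theta\cdot2\ell=7\theta\ell. \tag{14}$$

*Spectrum.* The law of $f^*$ is invariant under rotations and reflections of each circle separately. Hence the operator $\mathbb E[f^*\otimes f^*]$ is diagonal in the Fourier basis $(Y_k)_{k\in\mathbb Z^p}$, and its eigenvalue $\lambda_k$ is invariant under sign changes of the coordinates of $k$. If $k$ has $|k|_0$ nonzero coordinates, the bound on the trace gives $\lambda_k\le2\ell\,2^{-|k|_0}$.

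The left-hand side of (14) equals $\sum_k\lambda_k(1-\omega)^{|k|_0}$. Since $(1-\omega)^{1/\omega}\ge1/4$, the modes with $|k|_0\le1/\omega$ have total weight at most $28\theta\ell$.

Let $\Pi$ be the orthogonal projection onto $V$, extended to complex functions. Conditionally on $V$,
$$\mathbb E\|\Pi f^*\|^2=\sum_k\lambda_k\|\Pi Y_k\|^2\le28\theta\ell+2\ell\,2^{d^\gamma-d^{\gamma'}} .$$
For large $L$, this is at most $0.005\,\ell\le0.01\,\mathbb E\|f^*\|^2$. ∎

## F. Proof of Theorem 5.3

**The targets.** Let the patches be uniform on the two arcs $\{(a,b):a^2+b^2=1,\ |a|\ge1/2\}$, and let $s_i$ be the sign of the first coordinate of $x_i$. Fix a smooth function $\vartheta:\mathbb R\to[-1,1]$ that equals $\operatorname{sign}(a)$ for $|a|\ge1/4$.

For a set $S$ of leaves, put $\bar g_i(a,b)=\vartheta(a)/2$ if $i\in S$, and $\bar g_i=1/2$ otherwise. At internal nodes, put $\bar g_u(a,b)=\vartheta(a)\vartheta(b)/2$.

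Condition each constituent on its $91$ coefficients having modulus at most $4$, an event of probability above $0.99$. The perturbation and its derivatives are then bounded on $D$ by $c\sigma/2$, for an absolute constant $c$. As $c\sigma/2\le1/4$, these targets are $(\Lambda,\sigma)$-smoothed for a constant $\Lambda$.

Let $\chi_v$ be the product of the $s_i$ over the leaves of $S$ below $v$. By induction,
$$|h_v-\chi_v/2|\le c\sigma/2\le1/4 .$$
On each quadrant $\{\pm a\ge1/4,\ \pm b\ge1/4\}$, the internal $\bar g_u$ is constant, so $g_u$ is $c\sigma$-Lipschitz there for the sup norm.

Let $k=\lfloor(L-1)/2\rfloor$. The $2^k$ nodes at distance $k$ from the root divide the leaves into blocks of size $b\ge\sqrt p$. Clamp each such node $v$ to $\chi_v/2$, and call the resulting output $f_0$. Then
$$|f^*-f_0|\le(c\sigma)^{k+1}/2\le\tau/2 .$$
As the label noise is standard Gaussian, replacing $f^*$ by $f_0$ changes the mean of any query by at most $\tau/2$.

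**Uninformative answers.** Fix the perturbations. In each block $j$, choose a nonempty subset $S_j$ uniformly and independently, and put $S=\bigcup_jS_j$. Let $\chi_j$ be the parity of $S_j$. Given $x$, the density of $f_0(x)+\zeta$ can be expanded as
$$\sum_Tw_T(y)\prod_{j\in T}\chi_j,$$
where $T$ ranges over sets of blocks and the $w_T$ do not depend on $S$. By Parseval's identity, $(\sum_Tw_T(y)^2)^{1/2}$ is at most the largest value at $y$ of a unit-variance Gaussian density centred in $[-1,1]$. This envelope has integral at most $2$.

For a query $\phi$, put $\hat\phi(U,y)=\mathbb E_x[\phi(x,y)\prod_{i\in U}s_i]$ and $S_T=\bigcup_{j\in T}S_j$. The mean of the query under $f_0$ is
$$\int\sum_Tw_T(y)\,\hat\phi(S_T,y)\,dy .$$
Answer with the term $T=\emptyset$, which does not depend on $S$.

A nonempty set $U$ can equal $S_T$ for only one $T$, and does so with probability at most $1/(2^b-1)$. Bessel's inequality therefore gives
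$$\mathbb E_S\sum_{T\ne\emptyset}\hat\phi(S_T,y)^2\le\frac1{2^b-1}.$$
By Cauchy–Schwarz, the omitted terms have a sum of mean modulus at most $2(2^b-1)^{-1/2}$. So one answer is invalid with probability at most $4(2^b-1)^{-1/2}/\tau$. For the stated number of queries, all answers are valid with probability at least $0.94$.

**The error.** The output $\hat f$ produced from these answers is independent of $S$. By Bessel's and Markov's inequalities, with probability at least $0.96$,
$$\langle\hat f,\chi_{\rm root}\rangle^2\le\frac{25}{2^b-1}\,\|\hat f\|^2 .$$
Since $b\ge8$, this implies $\|\hat f-\chi_{\rm root}/2\|\ge0.45$, and hence $\|\hat f-f^*\|\ge0.2$.

Thus, with probability at least $0.9$, the answers are valid and $\epsilon(\hat f)\ge1/25$. Whenever one of these answers would be invalid, the oracle returns the true mean instead. By averaging, some fixed $S$ attains the same probability over the perturbations and the learner's randomness. ∎
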